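\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Preference Agreement Under Outcome Blinding:\\
A Short Proof from Parallel Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hiding outcomes from an analyst is often expected to stop them from
shopping for a favorable estimator. \citet{fisher} showed that this
protection can vanish in large samples: with probability tending to one,
a blinded analyst ranks covariate-adjusted least squares estimators in
the same order as an analyst who sees the outcomes. We give a short,
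self-contained proof of this theorem. The unadjusted difference in means
cancels exactly from any comparison of two estimators, leaving only slopes
and covariate imbalances. As a result, the product of the two analysts'
comparisons, suitably scaled, converges to a square. The proof uses no
auxiliary lemmas and no moments beyond the second. It also shows that
only one of the two covariates needs to be informative.
\end{abstract}

\section{Introduction}

An effect estimate is hard to trust if the analyst could have chosen it
from many alternatives. One well-known remedy is \emph{outcome blinding},
in which covariates and exposures may be inspected, but outcomes stay
hidden until an estimator has been chosen \citep{rubin2001,rubin2008}.

The main theorem of \citet[Theorem 1]{fisher} identifies a limit of this
remedy. An analyst who knows how outcomes depend on covariates in the
population can predict which of two regression adjustments will give the
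larger estimate, and the chance of predicting wrongly tends to zero.
Related concerns have been raised about choosing among matched analyses
\citep{king}, choosing covariates through balance tests \citep{mutz}, and
choosing covariates to obtain small p-values \citep{lu}.

Our aim is to prove Fisher's theorem with as little machinery as possible.
We follow the informal explanation given in that paper: both analysts see
the same chance imbalances, and their covariate-outcome associations have
the same limit. Our main tool is also borrowed. It is the classical
analysis of covariance identity, which writes an adjusted estimate as an
unadjusted estimate minus a slope times an imbalance \citep{cochran}.
\citet{beach} studied covariate choice in terms of imbalance and prognostic
strength, and replacing a fitted slope by its limit is a standard step in
the study of adjusted estimators (\citealp{yang,freedman,lin}; see
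especially Section 2 of \citealp{ding}).

Two choices keep the argument short. First, we subtract the estimators
\emph{before} taking limits. Hence, we never invert a design matrix or
derive the limiting distribution of an estimator, and the central limit
theorem is applied to the covariates alone. Second, we \emph{multiply} the
two analysts' comparisons. Disagreement makes this product negative, while
its scaled limit is a square. Hence, we never divide by an imbalance or a
slope, and never separate cases according to their signs. The only earlier
proof that we know of is in the supplement to \citet{fisher}. We have not
been able to consult that supplement, and so cannot give a line-by-line
comparison or rule out shared steps.

After fixing notation (Section \ref{sec:notation}), we state the theorem
under slightly weaker conditions than the original
(Section \ref{sec:large}). For completeness, we also recover Fisher's
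finite sample bound (Section \ref{sec:finite}) and the extension to learned
outcome models (Section \ref{sec:learned}). Full proofs follow the
discussion, in Appendices \ref{app:main}--\ref{app:learned}.

\section{Notation \& setting}\label{sec:notation}

Let $(\bX_{i\bullet},A_i,Y_i)$, for $i=1,\dots,n$, be independent and
identically distributed (iid). Here,
$\bX_{i\bullet}=(X_{i1},\dots,X_{ip})$ holds the covariates,
$A_i\in\{0,1\}$ indicates treatment, and $Y_i$ is the observed outcome.
We assume that $\pi=P(A_i=1)$ lies in $(0,1)$. Stacking individuals gives
$\bX$, $\bA$ and $\bY$, and $\bX_{\bullet l}$ is column $l$ of $\bX$.
We abbreviate the expected outcomes as
\[
M_i=\mu(\bX_{i\bullet},A_i)=E(Y_i\mid\bX_{i\bullet},A_i),
\qquad \bM=\mu(\bX,\bA)=E(\bY\mid\bX,\bA).
\]

For any vector $\bZ$ of length $n$, let $\delta(\bZ)$ be its mean in the
treated arm minus its mean in the control arm. Thus,
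$\delta(\bX_{\bullet l})$ is the \emph{imbalance} in covariate $l$.
Let $d_{\mathrm{OLS},l}(\bZ)$ be the coefficient of $\bA$ in the ordinary
least squares (OLS) regression of $\bZ$ on an intercept, $\bA$ and
$\bX_{\bullet l}$, and let $b_l(\bZ)$ be the coefficient of
$\bX_{\bullet l}$ in the same regression. If an arm is empty or the
coefficients are not unique, these quantities may be defined arbitrarily.

\subsection{Problem statement: when do the two analysts disagree?}

Both analysts want a large estimate from a set of candidates
$\mathcal{D}$. The \emph{snooping} analyst ranks each $d\in\mathcal{D}$
by $d(\bY)$, and reports
$\hat\Delta_{\mathrm{snoop}}=\max_{d\in\mathcal{D}}d(\bY)$.
The \emph{blinded} analyst ranks it by $d(\bM)$, commits to a maximizer
$D^\star$ using only $(\bX,\bA)$, and later reports
$\hat\Delta_{\mathrm{blind}}=D^\star(\bY)$.

Given two candidates $d_j$ and $d_k$, define the comparison
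\[
T(\bZ)=d_j(\bZ)-d_k(\bZ).
\]
The analysts rank this pair in opposite orders exactly when
$T(\bY)\,T(\bM)<0$.

\section{Analytical results for blinded and snooping analysts}

We begin with the main theorem, and then turn to two companion results.

\subsection{Agreement as the sample grows}\label{sec:large}

\begin{thm}\label{thm:main}
(Large sample agreement) Fix $j,k\in\{1,\dots,p\}$, and assume the
following.
\begin{enumerate}
\item (OLS estimators) $d_j=d_{\mathrm{OLS},j}$ and
$d_k=d_{\mathrm{OLS},k}$.
\item\label{c:info} (One informative covariate) $X_{ij}$, $X_{ik}$ and
$Y_i$ have finite, positive variances, and at least one of $X_{ij},X_{ik}$
has nonzero covariance with $M_i$.
\item\label{c:ind} (Covariates independent of treatment) $\bX\perp\bA$.
\end{enumerate}
Then, as $n\to\infty$,
\begin{equation}\label{eq:main}
P\bigl(d_j(\bY)<d_k(\bY)\ \text{ and }\ d_j(\bM)>d_k(\bM)\bigr)\to0.
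\end{equation}
\end{thm}

This contains Theorem 1 of \citet{fisher}. There, Condition \ref{c:info}
is replaced by the requirement that $X_{ij}$, $X_{ik}$ and $Y_i$ all have
nonzero correlation with $M_i$. Finite, positive variances are already
needed for those correlations to exist.

To see why the theorem holds, picture each regression as a pair of parallel
lines, one per arm. The estimate is the vertical gap between them,
$d_l(\bZ)=\delta(\bZ)-b_l(\bZ)\delta(\bX_{\bullet l})$. The first term
does not depend on $l$, and so
\begin{equation}\label{eq:cancel}
T(\bZ)=b_k(\bZ)\,\delta(\bX_{\bullet k})-b_j(\bZ)\,\delta(\bX_{\bullet j}).
\end{equation}
Outcomes enter Eq (\ref{eq:cancel}) only through the slopes, which have
the same limits for $\bZ=\bY$ as for $\bZ=\bM$. It follows that
$nT(\bY)T(\bM)$ converges to the square of a normal variable
(Appendix \ref{app:main}).

The remaining informative covariate cannot simply be dropped. If neither
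covariate is informative, the probability in Eq (\ref{eq:main}) can tend
to $1/8$ (Appendix \ref{app:example}).

\subsection{Expected estimates at a fixed sample size}\label{sec:finite}

Next is Theorem 2 of \citet{fisher}. As in the original, we take the
maxima to be attained and the expectations to be finite. The proof rests
on Fisher's observation that a blinded analyst behaves, in expectation,
like an analyst who snoops on $\bM$. We claim no novelty for it.

\begin{thm}\label{thm:finite}
(Ratio of expected estimates) Let $\sigma_Y^2=\Var(Y_i)$ and
$\sigma_M^2=\Var(M_i)$ be finite and positive, and let
$\rho=\sigma_M/\sigma_Y$. Assume the following.
\begin{enumerate}
\item (Linearity) Given $(\bX,\bA)$, every $d\in\mathcal{D}$ is a linear
function of the outcomes.
\item\label{c:noise} (Removing noise does not lower the expected maximum)
\[
E\Bigl[\max_{d\in\mathcal{D}}d(\bY/\sigma_Y)\Bigr]
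\le E\Bigl[\max_{d\in\mathcal{D}}d(\bM/\sigma_M)\Bigr].
\]
\end{enumerate}
Then $E[\hat\Delta_{\mathrm{blind}}]/E[\hat\Delta_{\mathrm{snoop}}]\ge\rho$
whenever the denominator is nonzero.
\end{thm}

\subsection{Analysts who must learn $\mu$}\label{sec:learned}

Because $\bM$ matters only through two slopes, it can be replaced by any
proxy whose slopes have the same limits. This gives Corollary 2 of
\citet{fisher}, again with only one informative covariate.

\begin{cor}\label{cor:learned}
(Agreement with a learned model) Let $\hat\mu$ be fit on an independent
sample of size $n_{\mathrm{train}}$, and let
$\hat M_i=\hat\mu(\bX_{i\bullet},A_i)$. In the setting of
Theorem \ref{thm:main}, assume that $E[(\hat M_i-M_i)^2]\to0$ as
$n_{\mathrm{train}}\to\infty$. Then
$P\bigl(T(\bY)\,T(\hat{\bM})<0\bigr)\to0$ as
$n,n_{\mathrm{train}}\to\infty$.
\end{cor}

\section{Discussion}

Eq (\ref{eq:cancel}) separates what blinding hides from what it reveals.
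It hides the fitted slopes, which settle down to population constants. It
reveals the imbalances, which remain random on the scale that decides the
comparison. A blinded analyst therefore does not need the whole function
$\mu$ to rank two adjustments. The two population slopes suffice.

One caveat is that Theorem \ref{thm:main}, like the original, concerns a
fixed pair of covariates and a fixed distribution. A union bound extends it
to any fixed number of pairs satisfying its conditions, but we have not
addressed candidate sets that grow with $n$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the law of large numbers, the central limit theorem for iid vectors
with finite variance, and Slutsky's theorem. The last states that if
$U_n\to U$ in distribution, $V_n$ tends to a constant $v$ in probability,
and $g$ is continuous, then $g(U_n,V_n)\to g(U,v)$ in distribution
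\citep[Chapter 2]{vaart}.

\begin{proof}
Shifting or rescaling covariate $l$ does not change $d_l$, so we may assume
that $X_{ij}$ and $X_{ik}$ have mean 0 and variance 1. For $l\in\{j,k\}$,
iterated expectations let us define
\[
\beta_l=E(X_{il}Y_i)=E(X_{il}M_i).
\]
By Condition \ref{c:info}, $\beta_j$ and $\beta_k$ are not both zero.

\medskip\noindent\emph{Parallel lines.}
The regression fits one line per arm, with a common slope, and $d_l(\bZ)$
is the difference between the two intercepts. For any slope, the best line
in each arm passes through that arm's means. Optimizing over the slope then
gives
\begin{equation}\label{eq:ols}
d_l(\bZ)=\delta(\bZ)-b_l(\bZ)\,\delta(\bX_{\bullet l}),
\qquad
b_l(\bZ)=\frac{n^{-1}\sum_i\tilde X_{il}Z_i}{n^{-1}\sum_i\tilde X_{il}X_{il}},
\end{equation}
where $\tilde X_{il}$ is $X_{il}$ minus the mean of $\bX_{\bullet l}$ in
the arm containing $i$. Subtracting the case $l=k$ from the case $l=j$
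gives Eq (\ref{eq:cancel}).

\medskip\noindent\emph{Slopes.}
By Condition \ref{c:ind} and the law of large numbers, both arm means of
$\bX_{\bullet l}$ tend to 0. The tildes therefore do not affect the limits
of the averages in Eq (\ref{eq:ols}). The denominator tends to 1, and
\begin{equation}\label{eq:slopes}
b_l(\bY)\to\beta_l\quad\text{and}\quad b_l(\bM)\to\beta_l
\quad\text{in probability.}
\end{equation}
In particular, with probability tending to one, both arms are nonempty and
the coefficients are unique. We may ignore the complementary event.

\medskip\noindent\emph{Imbalances.}
Let $\Sigma$ be the covariance matrix of $(X_{ij},X_{ik})$. Given the
treatment sequence, Condition \ref{c:ind} makes the covariates in the two
arms independent iid samples from one distribution. The arms' shares of the
sample tend to $\pi$ and $1-\pi$ almost surely. Applying the central limit
theorem in each arm gives
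\begin{equation}\label{eq:clt}
\sqrt n\,\bigl(\delta(\bX_{\bullet j}),\delta(\bX_{\bullet k})\bigr)
\ \xrightarrow{\ d\ }\
(G_j,G_k)\sim N\Bigl(0,\ \frac{\Sigma}{\pi}+\frac{\Sigma}{1-\pi}\Bigr).
\end{equation}
This holds conditionally, and hence unconditionally by bounded convergence.

\medskip\noindent\emph{The product.}
If $\Sigma$ is singular, then $X_{ij}=\pm X_{ik}$ almost surely, so
$d_j=d_k$ and the analysts cannot disagree. Otherwise,
$G=\beta_kG_k-\beta_jG_j$ is normal with positive variance. By
Eqs (\ref{eq:cancel}), (\ref{eq:slopes}) \& (\ref{eq:clt}) and Slutsky's
theorem,
\[
n\,T(\bY)\,T(\bM)\ \xrightarrow{\ d\ }\ G^2 .
\]
Since $G^2$ has a continuous distribution,
$P\bigl(T(\bY)T(\bM)\le0\bigr)\to P(G^2\le0)=0$.
\end{proof}

\section{An example with no informative covariate}\label{app:example}

Let $X_{i1},X_{i2},X_{i3},e_i$ be independent standard normal variables,
independent of $A_i$. Take $Y_i=X_{i3}+e_i$ and $(j,k)=(1,2)$, so that
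$M_i=X_{i3}$. By Eqs (\ref{eq:cancel}) \& (\ref{eq:ols}),
$T(\bZ)=\mathbf{w}^\top\bZ$, where
\[
\mathbf{w}
=\delta(\bX_{\bullet2})\frac{\tilde{\bX}_{\bullet2}}{\|\tilde{\bX}_{\bullet2}\|^2}
-\delta(\bX_{\bullet1})\frac{\tilde{\bX}_{\bullet1}}{\|\tilde{\bX}_{\bullet1}\|^2}.
\]
If $n\ge4$ and both arms are nonempty, then almost surely the imbalances
are nonzero and the two centered columns are linearly independent. Thus,
$\mathbf{w}\ne0$. Given $(\bX_{\bullet1},\bX_{\bullet2},\bA)$, the variables
$N_1=\mathbf{w}^\top\bM$ and $N_2=\mathbf{w}^\top\mathbf{e}$ are then iid
normal with mean zero. The event in Eq (\ref{eq:main}) is
$\{N_1+N_2<0<N_1\}$, a wedge of $45$ degrees. Its probability therefore
tends to $1/8$.

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Write $B=E[\hat\Delta_{\mathrm{blind}}]$ and
$S=E[\hat\Delta_{\mathrm{snoop}}]$. Since $D^\star$ is linear and is
determined by $(\bX,\bA)$, conditioning on $(\bX,\bA)$ gives
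$B=E[D^\star(\bM)]=E[\max_d d(\bM)]$. Condition \ref{c:noise} now reads
$\rho S\le B$, which is the claim when $S>0$. We also have $B\le S$, since
$\hat\Delta_{\mathrm{blind}}\le\hat\Delta_{\mathrm{snoop}}$, and
$\rho\le1$, by the law of total variance. When $S<0$, the inequalities
$\rho S\le B\le S$ thus force $\rho=1$ and $B=S$, and the claim holds
again. \qed

\section{Proof of Corollary \ref{cor:learned}}\label{app:learned}

Standardize the covariates as in Appendix \ref{app:main}. Since
$\sum_i\tilde X_{il}X_{il}=\sum_i\tilde X_{il}^2$, Eq (\ref{eq:ols}) and
the Cauchy--Schwarz inequality give
\[
\bigl\{b_l(\hat{\bM})-b_l(\bM)\bigr\}^2
\le\frac{n^{-1}\sum_i(\hat M_i-M_i)^2}{n^{-1}\sum_i\tilde X_{il}^2}.
\]
Along any sequence with $n,n_{\mathrm{train}}\to\infty$, the numerator
tends to 0 in probability by Markov's inequality, and the denominator tends
to 1. Hence, Eq (\ref{eq:slopes}) holds with $\hat{\bM}$ in place of $\bM$,
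and the rest of Appendix \ref{app:main} applies unchanged. \qed

\end{document}
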